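\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\diag}{\mathrm{diag}}

\title{Testing linear relations between non constant variances under an
unspecified conditional mean:\\ one lag versus two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} Hirukawa and Ra\"{\i}ssi (2020) test whether the
innovation variances of two series satisfy $\sigma_2^2=a\sigma_1^2+b$ through
time, once the conditional mean has been removed by a correctly specified VAR.
We study how much of the mean can be left unspecified. We assume geometric
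mixing, more than four moments, and a positive innovation density that is
H\"older of order $\beta\in(0,1]$. The intercept $b$ is free, the slope lies in
a known compact set containing a positive number, and departures last for a
fixed fraction of the sample. If the mean is an arbitrary measurable function of
the first lag plus a linear function of finitely many further lags, the minimax
detection rate is exactly $T^{-\beta/(1+\beta)}$. A Lipschitz innovation density
thus gives the parametric rate, with no smoothness of the mean. If the mean is an
arbitrary measurable function of two lags, a fixed departure can be undetectable,
even with Gaussian innovations. A prescribed intercept cannot be tested in either
model.

\vspace*{.4cm}\noindent{\em Keywords:} Common variance patterns; nonparametric
autoregression; misspecification; minimax testing.

\vspace*{.4cm}\noindent{\em JEL codes:} C12; C14; C32.

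\section{Introduction}

The variance of an economic time series is usually studied through the residuals
of a model for its conditional mean. Hirukawa and Ra\"{\i}ssi (2020), henceforth
HR, follow this route to test a given linear relation between the time-varying
variances of two variables. They fit a vector autoregression (VAR) and apply a
bootstrap CUSUM test to the squared residuals. The first step matters: when one
lag is wrongly omitted, their 5\% test rejects a true relation in more than half
of the simulated samples of size 1600. HR observe that the VAR can be replaced by
any model whose residuals reproduce the sums of squared innovations accurately
enough. This leaves open whether such residuals are needed, and how large the
model for the mean can be.

Related procedures all rely on some control of the mean. Selk and Neumeyer (2013)
and Mohr and Neumeyer (2021) detect changes in the innovations or the volatility
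of a nonparametric time series model after estimating a smooth regression
function. Shi and Shah (2026) test conditional independence in time series under
rate conditions on the fitted regressions. For independent data, the effect of a
rough mean on inference about the variance is known from Wang, Brown, Cai and
Levine (2008), Shen, Gao, Witten and Han (2020), Kotekal and Kundu (2023) and
Aronow and Lopatto (2026). In each of these four papers the polynomial rate
vanishes as the smoothness of the mean tends to zero.

In this paper the nonlinear part of the mean is only measurable. We keep moment
and mixing conditions, suppose that the innovations have a positive
$\beta$-H\"older density, and leave the intercept of the relation free. With one
nonlinear lag and finitely many linear ones, we show that the smallest departure
detectable on a fixed fraction of the sample is of exact order
$T^{-\beta/(1+\beta)}$. It is the smoothness of the innovation density that sets
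the rate. For a Lipschitz density the rate is $T^{-1/2}$, as if the mean were
known, although no residuals can meet the requirement of HR uniformly over the
model. With two nonlinear lags the conclusion is reversed. We construct Gaussian
autoregressions whose innovation variances obey no linear relation, but which
cannot be told from white noise with equal variances. In a second example the
relation holds with any given positive slope while the data display any other.

Several of our tools are borrowed. The test uses pairwise differences, as in the
literature on partially linear models (Robinson (1988), Honor\'e and Powell
(2005)). That the marginal density of a time series is a convolution with the
innovation density is exploited by Schick and Wefelmeyer (2007), among others.
Our exponent formally agrees with that of Robins, Tchetgen Tchetgen, Li and van
der Vaart (2009) for two nuisance functions of smoothness $0$ and $\beta$ in the
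plane. Their lower bound does not apply here, because the law of the regressor is
generated by the autoregression and cannot be perturbed freely. Hiding randomness
in the fine digits of a regressor is the idea behind the impossibility theorem of
Shah and Peters (2020). Bumps whose squares sum to one, and the factorization of
a likelihood over clusters of close points, are used by Aronow and Lopatto
(2026). To our knowledge the rate for autoregressions, the contrast between one
and two lags, and the two constructions that prove them are new.

Section \ref{S2} gives the model, the test and the optimal rate with one
nonlinear lag. Section \ref{S3} contains the examples with two lags. All proofs
are in Section \ref{S4}.

\section{Testing for linear relations with one nonlinear lag}\label{S2}

Fix $p\geq2$ and $k\in\{1,2\}$. We observe $X_1,\dots,X_T\in\R^2$ with
\begin{equation}\label{model}
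X_t=m(X_{t-1},\dots,X_{t-k})+BW_t+\Upsilon_t,\qquad
W_t=(X_{t-2}',\dots,X_{t-p}')'.
\end{equation}
The measurable function $m$ and the matrix $B$ are unknown. The initial values
are independent of $\Upsilon_1,\dots,\Upsilon_T$. Let $\nu>1$, $\beta\in(0,1]$
and $M>1$ be constants.\\

\noindent\textbf{Assumption A0: Stability.}
$\|B\|\leq M$, and $E\|X_t\|^{4\nu}\leq M$ for $1\leq t\leq T$. The absolute
regularity coefficient of $(X_t)_{1\leq t\leq T}$ at lag $j$ is at most
$Me^{-j/M}$.\\

\noindent\textbf{Assumption A1: Innovations.} $\Upsilon_t=G_t\epsilon_t$,
where:\\
(i) the matrices $G_t$ are deterministic, with $\|G_t\|\leq M$ and
$\|G_t^{-1}\|\leq M$;\\
(ii) the $\epsilon_t$ are iid, $E\epsilon_t=0$, $E\epsilon_t\epsilon_t'=I_2$ and
$E\|\epsilon_t\|^{4\nu}\leq M$;\\
(iii) $\epsilon_t$ has an unknown density $f$ such that, for all $x$ and $y$,
$$M^{-1}e^{-M\|x\|^2}\leq f(x)\leq M,\qquad |f(x)-f(y)|\leq M\|x-y\|^\beta.$$

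Denote by $\cM_k$ the set of models (\ref{model}) that satisfy {\bf A0} and
{\bf A1}. A stable Gaussian VAR($p$) with fixed initial values belongs to $\cM_1$
for large $M$. So does a model satisfying {\bf A1} with $B=0$ and any bounded
$m$. Unlike HR we require a density, but we impose no regularity on
$t\mapsto G_t$.

Let $\sigma_{1t}^2$ and $\sigma_{2t}^2$ be the diagonal entries of
$\Sigma_t=G_tG_t'$, and put $\Delta_t(a)=\sigma_{2t}^2-a\sigma_{1t}^2$. Fix a
compact set $\cA\subset\R$ of possible slopes, containing at least one positive
number. It may be a single point. The null hypothesis is
$$H_0:\ \mbox{there are }a\in\cA\mbox{ and }b\in\R\mbox{ such that }
\Delta_t(a)=b\mbox{ for all }t.$$
As in HR, a departure has to last for a positive fraction of the sample. Since
the intercept is free, two periods must be compared. For a fixed
$\pi_0\in(0,1/10]$ and $\rho>0$, the alternative is
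$$H_1(\rho):\ \mbox{for each }a\in\cA,\quad
\min_{s\in I}\Delta_s(a)-\max_{t\in J}\Delta_t(a)\geq\rho$$
for some intervals $I$ and $J$ of at least $\pi_0T$ dates each, which may depend
on $a$. The minimax risk is
$$R_{k,T}(\rho)=\inf_\varphi\Big\{\sup_{\cM_k\cap H_0}E\varphi
+\sup_{\cM_k\cap H_1(\rho)}E(1-\varphi)\Big\},$$
the infimum being over all tests. We write $\rho_T=T^{-\beta/(1+\beta)}$.

Let $k=1$. Our test compares distant dates at which the lagged observation is
nearly the same. Put $n=\lfloor\pi_0T/5\rfloor$ and consider the blocks
$I_j=\{jn+1,\dots,(j+1)n\}$, $j\geq1$, that lie in the sample. A pair $(I_j,I_l)$
is {\em admissible} if $|j-l|\geq2$. Cut $\cC=[0,1)^2$ into squares of side
$h=1/\lceil T^{1/(1+\beta)}\rceil$. Let $K(x,y)=h^{-2}$ if $x$ and $y$ lie in the
same square, and $K(x,y)=0$ otherwise. Let $\chi_t$ be the indicator of
$W_t\in\cC^{p-1}$. For an admissible pair $(I,J)$ and an array $(q_{st})$, define
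$$\langle q_{st}\rangle_{IJ}=\frac1{n^2}\sum_{s\in I}\sum_{t\in J}
K(X_{s-1},X_{t-1})\,\chi_s\chi_t\,q_{st}.$$
The linear part of the mean is estimated by
$$\hat B=\big\langle(X_s-X_t)(W_s-W_t)'\big\rangle_{I_1I_3}\,
\big\langle(W_s-W_t)(W_s-W_t)'\big\rangle_{I_1I_3}^{-1},$$
with $\hat B=0$ if the inverse does not exist. With $\hat Y_t=X_t-\hat BW_t$, the
test statistic is
$$S_T=\min_{a\in\cA}\ \max_{(I,J)}\big|\hat D_2(I,J)-a\hat D_1(I,J)\big|,\qquad
\hat D_i(I,J)=\big\langle\hat Y_{is}^2-\hat Y_{it}^2\big\rangle_{IJ},$$
where the maximum is over admissible pairs. The function $m$ is never estimated.

\begin{proposition}\label{upper}
For every $\eta>0$ there are constants $C_1$ and $C_2$ with the following
property. For all large $T$, the test that rejects when $S_T>C_1\rho_T$ has type
I error at most $\eta$ on $\cM_1\cap H_0$, and type II error at most $\eta$ on
$\cM_1\cap H_1(C_2\rho_T)$.
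\end{proposition}

Within a matched pair, $m(X_{s-1})$ and $m(X_{t-1})$ need not be close. They
cancel only on average. At every date the density of the lagged observation is a
convolution with an innovation density, so it is almost flat on a small square
whatever $m$ may be. The next result shows that no test has a better rate.

\begin{proposition}\label{lower}
Suppose that $M$ exceeds a constant depending on $\nu$, $\beta$ and $\cA$. For
every $\eta>0$ there is $c>0$ such that
$$\liminf_{T\to\infty}R_{1,T}(c\rho_T)\geq1-\eta.$$
This remains true if $B=0$ is known and $G_t$ is diagonal and constant on each
third of the sample.
\end{proposition}

Hence the rate is $T^{-1/2}$ if $\beta=1$, and strictly slower for every
$\beta<1$. To obtain the lower bound for $\beta<1$, we add a fine ripple to the
innovation density and let the mean function react to it. The reaction has a
systematic effect only in the period where the scale of the innovations aligns
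the ripple with the mean. In that period it looks like a change of variance.

It is essential that the intercept be free. Say that a family of models
{\em imitates} a law $Q$ if $Q$ is a limit in total variation, for fixed $T$, of
mixtures of the laws of $(X_1,\dots,X_T)$ under these models. For every test
$\varphi$, the value $E_Q\varphi$ then lies between the infimum and the supremum
of $E\varphi$ over the family. By {\em white noise} we mean independent centered
Gaussian vectors, possibly with time-varying covariance. This is model
(\ref{model}) with $m=0$ and $B=0$.

\begin{proposition}\label{intercept}
Let the eigenvalues of $\Sigma_1,\dots,\Sigma_T$ lie in $[1/M_0,M_0]$, and let
$M$ exceed a constant depending on $M_0$ and $\nu$. The models of $\cM_1$ with
innovations $\cN(0,\Sigma_t)$ imitate white noise with covariances
$\Sigma_t+\diag(0,1)$.
\end{proposition}

In particular, consider a test of $\sigma_{2t}^2=a_0\sigma_{1t}^2+b_0$, with both
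coefficients prescribed, that has level $\alpha$ over $\cM_1$. If $(\Sigma_t)$
satisfies this relation, the test has power at most $\alpha$ against the white
noise above, whose intercept is $b_0+1$. For the same reason the average of the
squared innovations has no uniformly consistent estimator over $\cM_1$.

Proposition \ref{upper} is a statement about rates. The test uses $\beta$, and
its threshold depends on the constants of the model. The threshold $\rho_T\log T$
avoids the latter dependence at a logarithmic cost. We do not derive a limit law
or a bootstrap calibration.

\section{Examples with two nonlinear lags}\label{S3}

\subsection{An autoregression that looks like white noise}

A rough function of $X_{t-1}$ acts as an unobserved shock $Z_{t-1}$ added to
$X_t$. With a second lag, the mean of $X_{t+1}$ can use this shock again. It then
knows how $X_t$ was split between shock and innovation, which the econometrician
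does not, and the split is informative about the current variance. In the plane
this information can be extracted exactly, by taking the component of $Z_{t-1}$
orthogonal to $X_t$.

\begin{proposition}\label{two}
Let $s_{-1},\dots,s_T\in[1/M_0,M_0]$, and suppose that
$$\Sigma_t=\diag\Big(s_t,\ s_t-\frac{s_{t-1}}{1+s_{t-1}}\Big),\qquad
0\leq t\leq T,$$
has diagonal entries at least $1/M_0$. Let $M$ exceed a constant depending on
$M_0$ and $\nu$. The models of $\cM_2$ with $B=0$ and innovations
$\cN(0,\Sigma_t)$ imitate white noise with covariances $(1+s_t)I_2$.
\end{proposition}

In Proposition \ref{intercept} the mean adds a constant to a variance. Here it
adds a nonlinear function of the variance itself, which no intercept can absorb.

\subsection{Consequences for testing}

\begin{proposition}\label{conseq}
(i) Let $a_0\in\cA$ be positive and let $M$ be large enough, depending on $a_0$
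and $\nu$. Then $R_{2,T}(1/216)\to1$. This remains true if the null is reduced to
the single white noise with covariances $(2+t/T)\,\diag(1/a_0,1)$, and the
alternative to Gaussian innovations with the fixed smooth variances
$$\sigma_1^2(r)=\frac{1+r}{a_0},\qquad\sigma_2^2(r)=\frac{(1+r)^2}{2+r},\qquad
r=t/T.$$

(ii) Let $a_0\neq a_1$ be positive, let $\cA=\{a_0\}$, and let $M$ be large
enough, depending on $a_0$, $a_1$ and $\nu$. There is $\rho>0$ such that, for all
large $T$, the Gaussian models of $\cM_2\cap H_0$ imitate a white noise that
satisfies $\sigma_{2t}^2=a_1\sigma_{1t}^2$ and belongs to $H_1(\rho)$.
\end{proposition}

By (i), a test that is valid for one white noise cannot detect a fixed nonlinear
relation uniformly in the mean. By (ii), a test that is valid over $\cM_2$ has
power at most equal to its level against an alternative with no dynamics at all.
The variances in (ii) make a logistic transition over a few dates around the
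middle of the sample. In both examples the mean functions are discontinuous and
unbounded, and they depend on $T$. The examples show that some restriction on a
mean with two lags is necessary. They do not determine how much smoothness is
sufficient.

\section{Proofs}\label{S4}

The letters $c$ and $C$ denote positive constants that depend neither on $T$ nor
on the particular model. We write $f_t$ for the density of $\Upsilon_t$,
$\mu_t=X_t-\Upsilon_t$ for the conditional mean, $\cF_t$ for the information up
to date $t$, and $e_2=(0,1)'$. We use the inequality of Davydov (1968): if the
$\sigma$-fields of $\xi$ and $\zeta$ have strong mixing coefficient at most
$\alpha$ and $1/r+1/r'<1$, then
$$|\mathrm{Cov}(\xi,\zeta)|\leq C\alpha^{1-1/r-1/r'}\|\xi\|_r\|\zeta\|_{r'}.$$
The strong mixing coefficient is at most the absolute regularity coefficient.\\

\noindent{\bf Proof of Proposition \ref{upper}.}\quad All $O_p$ terms are uniform
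over $\cM_1$. We take $T$ large, so that the dates in the blocks exceed $2p+2$.
Note that $h^\beta$, $n^{-1/2}$ and $(nh)^{-1}$ are all $O(\rho_T)$. Write
$\Pi g(x)=\int K(x,y)g(y)dy$ for the average of $g$ over the square containing
$x$.

\medskip\noindent{\em Step 1: densities.} The $f_t$ are uniformly bounded,
uniformly $\beta$-H\"older, and uniformly bounded below on bounded sets. Since
$E\|\mu_t\|^{4\nu}\leq C$, the density of $X_t$ is at least $c$ on $\cC$. As
$m(X_{t-1})=\mu_t-BW_t$, it follows that
\begin{equation}\label{mint}
\int_\cC\|m(x)\|^{4\nu}dx\leq C.
\end{equation}
So for some constant $R$ the set $\mathcal S=\{x\in\cC:\|m(x)\|\leq R\}$ has area
at least $1/2$. With probability at least $1/2$, the vectors $\mu_{t-p}$ and
$X_{t-p-1},\dots,X_{t-2p}$ are all bounded by a constant. On this event the next
conditional means remain bounded as long as the process stays in $\mathcal S$.
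Therefore
\begin{equation}\label{joint}
\mbox{the density of }(X_{t-1},W_t)\mbox{ is at least $c$ on }\mathcal S^p.
\end{equation}

\medskip\noindent{\em Step 2: fluctuations.} For an admissible pair $(I,J)$, the
two stretches of data entering $\langle\cdot\rangle_{IJ}$ are at least $n-p$
dates apart. By {\bf A0} their joint law is within $o(1)$ in total variation of
the product of their laws. We may thus work under this product law, with
expectation $\bar E$.

Let $V_s$ be a function of $(X_s,W_s)$ with $\chi_s|V_s|\leq C(1+\|X_s\|^2)$. Let
$\tilde V_t$ be a function of $W_t$ with $\chi_t|\tilde V_t|\leq C$. We claim
that
\begin{equation}\label{fluct}
\bar E\langle|V_s\tilde V_t|\rangle_{IJ}\leq C,\qquad
\langle V_s\tilde V_t\rangle_{IJ}
=\bar E\langle V_s\tilde V_t\rangle_{IJ}+O_p(\rho_T).
\end{equation}
Write
$$\langle V_s\tilde V_t\rangle_{IJ}
=\frac1n\sum_{t\in J}\chi_t\tilde V_tH(X_{t-1}),\qquad
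H(x)=\frac1n\sum_{s\in I}K(X_{s-1},x)\chi_sV_s.$$
Its conditional expectation given the first stretch is
$n^{-1}\sum_s\chi_sV_s\bar H(X_{s-1})$, where
$$\bar H(x)=n^{-1}\sum_{t\in J}E\{K(x,X_{t-1})\chi_t\tilde V_t\}$$
is bounded. Applied to absolute values, this gives the first claim. The summands
$\chi_sV_s\bar H(X_{s-1})$ have bounded moments of order $2\nu>2$, so by
Davydov's inequality the conditional expectation has variance at most $C/n$.

For the conditional variance, fix $g\in L^2(\cC)$, extended by zero, and put
$\xi_t=\chi_t\tilde V_tg(X_{t-1})$. Then $E\xi_t^2\leq C\|g\|_2^2$. The variable
$\bar\xi_t=E(\xi_t|\cF_{t-2})$ is a function of $X_{t-2},\dots,X_{t-p-1}$ and is
bounded by $C\|g\|_2$. For $t'>t$, Davydov's inequality with $r=2$ and
$r'=\infty$ gives
$$|\mathrm{Cov}(\xi_t,\xi_{t'})|=|\mathrm{Cov}(\xi_t,\bar\xi_{t'})|
\leq Ce^{-c(t'-t)}\|g\|_2^2.$$
The conditional variance is therefore at most $C\|H\|_2^2/n$. Next,
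$$\|H\|_2^2=\frac1{n^2}\sum_{s,s'\in I}
K(X_{s-1},X_{s'-1})\chi_s\chi_{s'}V_sV_{s'}.$$
A diagonal term has expectation at most $Ch^{-2}$. Let $s'>s$, and let
$g_0=1+\|m\|^2$, which is bounded in $L^2(\cC)$ by (\ref{mint}). When
$X_{s'-1}\in\cC$ we have $E(\chi_{s'}|V_{s'}|\mid\cF_{s'-1})\leq Cg_0(X_{s'-1})$.
If $s'\geq s+2$, we integrate successively over $X_{s'-1}$, $X_s$ and $X_{s-1}$,
and bound the expected absolute value of the term by $C\int g_0\Pi g_0\leq C$. If
$s'=s+1$, the term vanishes unless $X_s\in\cC$, in which case
$\chi_s|V_s|\leq C$, and we obtain the bound $C\int\Pi g_0\leq C$. Thus
$E\|H\|_2^2\leq C(1+n^{-1}h^{-2})$. The total variance is at most
$C(n^{-1}+n^{-2}h^{-2})\leq C\rho_T^2$, which proves (\ref{fluct}). The roles of
$I$ and $J$ can be exchanged.

\medskip\noindent{\em Step 3: bias.} For $\tilde V_t$ as above,
$E\{\chi_t\tilde V_tg(X_{t-1})\}=\int gu$, where
$$u(x)=E\{\chi_t\tilde V_tf_{t-1}(x-\mu_{t-1})\}.$$
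This function is bounded and $\beta$-H\"older, with uniform constants. If $u$ and
$v$ are two such functions and $g\in L^1(\cC)$, then
\begin{equation}\label{bias}
\iint K(x,y)\{g(x)-g(y)\}u(x)v(y)\,dx\,dy=\int_\cC g\,(u\,\Pi v-v\,\Pi u)
=O(h^\beta\|g\|_1).
\end{equation}
No regularity of $g$ is used.

\medskip\noindent{\em Step 4: the linear part.} Put
$Y_t=X_t-BW_t=m(X_{t-1})+\Upsilon_t$. In
$\bar E\langle(Y_s-Y_t)(W_s-W_t)'\rangle$ the innovations contribute zero. Each
entry of what remains is an average of differences of two integrals
(\ref{bias}), with $g$ a component of $m$. By (\ref{mint}) and (\ref{fluct}),
$$\langle(Y_s-Y_t)(W_s-W_t)'\rangle_{I_1I_3}=O_p(\rho_T).$$
For a unit vector $\theta$, (\ref{joint}) gives
$$\bar E\langle\{\theta'(W_s-W_t)\}^2\rangle_{I_1I_3}\geq
c\,\|\Pi1_{\mathcal S}\|_2^2\iint_{\mathcal S^{p-1}\times\mathcal S^{p-1}}
\{\theta'(w-\tilde w)\}^2dw\,d\tilde w\geq c.$$
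Indeed $\|\Pi1_{\mathcal S}\|_2\geq1/2$, the domain of integration has volume at
least $4^{1-p}$, and its part where $|\theta'(w-\tilde w)|\leq\varepsilon$ has
volume at most $C\varepsilon$. Using (\ref{fluct}) again, we obtain
$\hat B-B=O_p(\rho_T)$.

\medskip\noindent{\em Step 5: conclusion.} When $\|\hat B-B\|\leq1$, we have
$\chi_s|\hat Y_{is}^2-Y_{is}^2|\leq C\|\hat B-B\|(1+\|X_s\|^2)$. By
(\ref{fluct}), replacing $\hat Y$ by $Y$ changes $\hat D_i$ by $O_p(\rho_T)$.
Moreover $E(Y_{is}^2|\cF_{s-1})=m_i(X_{s-1})^2+\sigma_{is}^2$. Applying
(\ref{fluct}), and (\ref{bias}) with $g=m_i^2$, we get
$$\hat D_i(I,J)=\frac1{n^2}\sum_{s\in I,\,t\in J}
\omega_{st}(\sigma_{is}^2-\sigma_{it}^2)+O_p(\rho_T),\qquad
\omega_{st}=\bar E\{K(X_{s-1},X_{t-1})\chi_s\chi_t\}.$$
The weights do not depend on $i$, and $\omega_{st}\geq c$ by (\ref{joint}). The
number of admissible pairs is bounded and $\cA$ is compact. Hence, uniformly in
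$a$ and $(I,J)$,
$$\hat D_2(I,J)-a\hat D_1(I,J)=\frac1{n^2}\sum_{s\in I,\,t\in J}
\omega_{st}\{\Delta_s(a)-\Delta_t(a)\}+O_p(\rho_T).$$
Under $H_0$ this gives $S_T=O_p(\rho_T)$. Under $H_1(\rho)$, the two intervals
attached to $a$ are disjoint and each contains at least three blocks, so they
contain an admissible pair. Therefore $S_T\geq c\rho-O_p(\rho_T)$, and the result
follows.\qed\\

The negative results use mean functions that receive independent random inputs.
The following lemma removes these inputs while preserving {\bf A0}.

\begin{lemma}\label{hash}
Let $k\in\{1,2\}$, and let $F:(\R^2)^k\times\cC^k\to\R^2$ be measurable, with
$$\|F(x_1,\dots,x_k,u_1,\dots,u_k)\|\leq\sum_{i=1}^kw(u_i),\qquad
\int_\cC w^{4\nu}\leq M_0.$$
Let $(\Upsilon_t)_{1-k\leq t\leq T}$ satisfy {\bf A1} with constant $M_0$, and
suppose that $f(x)\leq M_0(1+\|x\|)^{-3}$. Let the $U_t$ be iid uniform on $\cC$
and independent of the innovations. Starting from $k$ fixed distinct points,
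define
$$\tilde X_t=F(\tilde X_{t-1},\dots,\tilde X_{t-k},U_{t-1},\dots,U_{t-k})
+\Upsilon_t,\qquad t\geq1-k.$$
If $M$ exceeds a constant depending on $M_0$ and $\nu$, the models of $\cM_k$
with $B=0$ and these innovations imitate the law of
$(\tilde X_1,\dots,\tilde X_T)$.
\end{lemma}

\noindent{\bf Proof.}\quad Let $(V_z)_{z\in\Z^2}$ be iid uniform on $\cC$. For an
integer $N\geq1$, put $u_N(x)=Nx+V_{\lfloor Nx\rfloor}$ modulo $\Z^2$, and
$$m_N(x_1,\dots,x_k)=F(x_1,\dots,x_k,u_N(x_1),\dots,u_N(x_k)).$$
For each realization of $(V_z)$, run model (\ref{model}) with mean $m_N$ from the
same starting points. If all points of a path lie in different cells of the grid
of mesh $1/N$, their images under $u_N$ are iid uniform. On such paths the
likelihood, averaged over $(V_z)$, equals the likelihood of $\tilde X$. The total
variation distance is therefore at most the probability that two of the
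$\tilde X_t$ share a cell. This tends to zero as $N\to\infty$.

It remains to check {\bf A0} for every $N$ and every realization. The map $u_N$
sends each cell bijectively onto $\cC$ and multiplies areas by $N^2$. So the
conditional density of $u_N(X_t)$ given $\cF_{t-1}$ is at most
$$N^{-2}\sum_{\rm cells}\ \sup_{x\in{\rm cell}}f_t(x-\mu_t)\leq C,$$
by the decay of $f$. Thus $E\{w(u_N(X_t))^{4\nu}|\cF_{t-1}\}\leq C$ for
$t\geq1-k$, which gives the moment bound.

Call $x$ good if $w(u_N(x))\leq R$. For a large constant $R$, each observation is
good with conditional probability at least $1/2$, and the set $\mathcal G$ of
good points of $\cC$ has area at least $1/2$. After $k$ good observations, the
next one has conditional density at least $c$ on $\cC$. Hence, from any state at
date $t$, the vector $(X_{t+k+1},\dots,X_{t+2k})$ has density at least $(c/2)^k$
on $\mathcal G^k$. This is a Doeblin condition, with uniform constants, for the
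Markov chain of $k$-tuples. It implies geometric absolute regularity.\qed\\

\noindent{\bf Proof of Proposition \ref{lower}.}\quad We construct null models
with slope one, and alternatives that are separated from every real slope.
Multiplying the first component by $a_0^{-1/2}$, for a positive $a_0\in\cA$, then
gives the general case. Let $j_t=\lceil3t/T\rceil$ for $t\geq1$, and $j_t=1$ for
$t\leq0$. For $\lambda\in(1,2]$, set
$$G_t^0=j_t^{-1}I_2,\qquad
G_t^1=\begin{cases}\diag(1,\lambda)&\mbox{if }j_t=1,\\
j_t^{-1}I_2&\mbox{otherwise.}\end{cases}$$
The first sequence satisfies $H_0$. For the second, $\Delta_t(a)$ takes the
values $d+\varepsilon$, $d/4$ and $d/9$ on the three thirds, where $d=1-a$ and
$\varepsilon=\lambda^2-1$. If $|d|\leq\varepsilon/2$, the first two values differ
by at least $5\varepsilon/8$. Otherwise the last two differ by at least
$5\varepsilon/72$. So the second sequence satisfies $H_1(c(\lambda-1))$.

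If $\beta=1$, take the two white noises, with $\lambda=1+c_0T^{-1/2}$. Their
Kullback--Leibler divergence is at most $Cc_0^2$, and Pinsker's inequality
concludes. From now on $\beta<1$.

\medskip\noindent{\em Step 1: a change of scale written as a convolution.} Let
$\phi$ be an even Schwartz probability density on $\R$ with unit variance and
compactly supported Fourier transform, such that $\phi(x)\geq ce^{-Cx^2}$. To
construct it, square the Fourier transform of a nonzero real even test function,
normalize, convolve with a Gaussian density and rescale. Put
$\phi_\varsigma(x)=\phi(x/\varsigma)/\varsigma$.

Fix an integer $\kappa$ with $2\kappa>4\nu+1$. Let $q$ be the convolution of a
Gaussian density with the density proportional to
$\{\sin(x/(8\kappa))/x\}^{2\kappa}$. Then $\hat q$ is supported in $[-1/4,1/4]$,
and $q(x)$ lies between two positive multiples of $(1+|x|)^{-2\kappa}$.

On $[-1,1]$ we have $\hat\phi\geq1/2$. Take a smooth even cutoff $\vartheta$
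supported in $[-1,1]$ and equal to one on $[-1/4,1/4]$. Define $\gamma_\lambda$
by
$$\hat\gamma_\lambda(\theta)=\frac{\vartheta(\theta)}{\lambda-1}
\left\{\frac{\hat\phi(\lambda\theta)}{\hat\phi(\theta)}-1\right\}.$$
These functions are real, have integral zero, and form a bounded set in the
Schwartz space. Hence $q*|\gamma_\lambda|\leq C_0q$, with $C_0$ independent of
$\lambda$. For every integrable $g$ with $\hat g$ supported in $[-1/4,1/4]$,
\begin{equation}\label{scale}
g*\phi_\lambda=g*\phi+(\lambda-1)\,g*\gamma_\lambda*\phi.
\end{equation}
Put $\dot q=q*\gamma_\lambda/(16C_0)$ and $\delta=16C_0(\lambda-1)$. Then
$|\dot q|\leq q/16$, $\int\dot q=0$, and (\ref{scale}) gives
\begin{equation}\label{scale2}
q*\phi_\lambda=(q+\delta\dot q)*\phi,\qquad
|\dot q*\phi_\lambda-\dot q*\phi|\leq C\delta\,q*\phi.
\end{equation}
Choose $\ell>0$ so small that $2\pi/\ell>1/4+3\max\{|\theta|:\theta\in
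\mathrm{supp}\,\hat\phi\}$. By Poisson summation, for $g\in\{q,\dot q\}$ and
$\varsigma\in[1/3,2]$,
\begin{equation}\label{poisson}
\ell\sum_{v\in\ell\Z}g(v)=\int g,\qquad
\ell\sum_{v\in\ell\Z}g(v)\phi_\varsigma(y-v)=g*\phi_\varsigma(y).
\end{equation}

\medskip\noindent{\em Step 2: the two priors.} In this proof let
$h=\ell/\lceil T^{1/(1+\beta)}\rceil$. Choose $\lambda$ so that
$\delta=c_0h^\beta$, where $c_0\in(0,1]$ is fixed. Let
$$\psi_0(x)=\tfrac12\sin(\pi x_1/2)\sin(\pi x_2/2)\,1_{[-2,2]^2}(x).$$
This function is Lipschitz, has integral zero, and satisfies
$\sum_{z\in\Z^2}\psi_0(x-z)^2=1$. Define
$$\psi(x)=\sum_{z\in\Z^2}\xi_z\psi_0(x/h-z),$$
where the signs $\xi_z$ have period $\ell/h$ in each coordinate and are otherwise
independent and uniform. We regard $\psi$ as a function on the torus
$\mathbb T=(\R/\ell\Z)^2$, equipped with the supremum distance. It has integral
zero, $|\psi|\leq4$, and at every point $E\psi(x)=0$ and $E\psi(x)^2=1$. Its
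restrictions to sets at mutual distance at least $4h$ are independent. The
$\beta$-H\"older constant of $\delta\psi$ is bounded.

Under both priors the mean is randomized in the same way. Given $X_{t-1}=x$, it
equals $ve_2$, where $v\in\ell\Z$ has probability
$\ell\{q(v)+\psi(x)\dot q(v)\}$. By (\ref{poisson}) these are probabilities. We
generate $v$ from the first coordinate $u$ of $U_{t-1}$ by the quantile
transform. Then $|v|\leq C\min(u,1-u)^{-1/(2\kappa-1)}$, and this bound is in
$L^{4\nu}$.

Under the null prior the scale matrices are $G_t^0$, and $\epsilon_t$ has density
$$\phi(x_1)\phi(x_2)\{1+\delta\psi(x)\}.$$
Under the alternative prior they are $G_t^1$, and the density is
$\phi(x_1)\phi(x_2)$. By the choice of $\ell$, the product of
$\phi(x_1)\phi(x_2)$ with any polynomial has constant periodization, so it is
orthogonal to $\psi$. The null density therefore has mass one, mean zero and
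covariance $I_2$. For large $T$ both densities satisfy {\bf A1}, with a constant
independent of $c_0$. Apply Lemma \ref{hash} for each value of the signs. It then
suffices to bound the total variation distance between $P^0$ and $P^1$, the laws
of the two randomized processes averaged over the signs. We start both at
$x_{-1}=0$.

\medskip\noindent{\em Step 3: the likelihoods.} Put
$$g_j(y)=\phi_{1/j}(y_1)\,(q*\phi_{1/j})(y_2),\qquad
r_j(y)=\frac{\dot q*\phi_{1/j}}{q*\phi_{1/j}}(y_2),$$
so that $|r_j|\leq1/16$. Given the signs, and with $j=j_t$, the transition
densities from $x$ to $y$ are
\begin{align*}
\mbox{null:}\quad&g_j(y)\,\{1+\psi(x)r_j(y)\}\,\{1+\delta\psi(jy)\},\\
\mbox{alternative:}\quad&g_j(y)\,
\{1+\delta1_{\{j=1\}}r_1(y)+\psi(x)\tilde r_j(y)\},
\end{align*}
where $|\tilde r_j-r_j|\leq C\delta$. The first formula follows from
(\ref{poisson}) and the periodicity $\psi(j(y-ve_2))=\psi(jy)$. The second
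follows from (\ref{poisson}) and (\ref{scale2}).

Let $L_t^i$ be the density of $(x_0,\dots,x_t)$ under $P^i$, with $L^i_{-1}=1$.
Apart from the common factor $\prod g_{j_s}(x_s)$, it is the expectation over the
signs of a product of the terms in braces. Assign to each date
$s\in\{-1,\dots,t\}$ the terms through which $\psi$ is evaluated at its
{\em sites} $x_s$ and $j_sx_s$. Under the null these are
$1+\delta\psi(j_sx_s)$, if $s\geq0$, and $1+\psi(x_s)r_{j_{s+1}}(x_{s+1})$, if
$s<t$. Under the alternative it is the term of the transition from $x_s$ to
$x_{s+1}$, if $s<t$. For each date the two products are positive, and their ratio
is $e^{O(\delta)}$ uniformly.

Link two dates if they have sites at distance less than $4h$ on $\mathbb T$. The
expectation over the signs factorizes over the connected components of this
graph. So $\log(L_t^0/L_t^1)$ is a sum over components, and a component with $d$
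dates contributes at most $C\delta d$ in absolute value.

Call a date $s\geq0$ {\em regular at time $t$} if it is isolated in the graph, it
is not the last date of one of the thirds, and either $j_s=1$ or its two sites
are at distance at least $4h$. A regular date contributes zero. Indeed, if $s<t$
and $j_s=1$, its expectation under the null is
$$E\big[\{1+\delta\psi(x_s)\}\{1+\psi(x_s)r_1(x_{s+1})\}\big]
=1+\delta r_1(x_{s+1}),$$
which is also its expectation under the alternative. If $j_s>1$ or $s=t$, both
expectations equal one.

Let $\Lambda_t=\log(L_t^0/L_t^1)-\log(L_{t-1}^0/L_{t-1}^1)$. Passing from $t-1$
to $t$ affects only the components that contain $t-1$ or $t$ at time $t$. If $d_t$
is their total size, then
\begin{equation}\label{incr}
|\Lambda_t|\leq C\delta d_t,\qquad
\Lambda_t=0\ \mbox{ if $t-1$ and $t$ are regular at time $t$}.
\end{equation}

\medskip\noindent{\em Step 4: counting links.} Under $P^0$ the conditional
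density of $x_t$ given the past is at most $2g_{j_t}$, whose periodization is
bounded. So the projections on $\mathbb T$ of any $d$ observations have joint
density at most $C^d$. Multiplication by a nonzero integer preserves Lebesgue
measure on $\mathbb T$. Consequently a given tree on $d$ dates is present in the
graph with probability at most $(Ch^2)^{d-1}$, as is seen by integrating out the
leaves one at a time. (If the tree contains the date $-1$, take it as the root.)
Likewise, if $j_s>1$, the two sites of $s$ are within $4h$ of each other with
probability at most $Ch^2$. Thus, except for a bounded number of values of $t$,
\begin{equation}\label{irreg}
P^0(t-1\mbox{ or }t\mbox{ is not regular at time }t)\leq CTh^2.
\end{equation}

Since $\beta<1$, the quantity $Th^2$ is of the order of a negative power of $T$.
Fix $d_0$ so that $T(Th^2)^{d_0-1}\to0$, and let $\tau$ be the first time at
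which a component has at least $d_0$ dates. Counting trees gives
$P^0(\tau\leq T)\to0$. A new date is linked to at most eight earlier components.
Indeed, the neighbourhood of each of its two sites splits into four quadrants,
and dates with sites in the same quadrant are already linked. Hence
$d_t\leq9d_0+1$, and $|\Lambda_t|\leq C\delta\leq1$, on $\{\tau\geq t\}$.

This event is determined by the past, and $E^0(e^{-\Lambda_t}|\mbox{past})=1$.
Also $x+e^{-x}-1\leq x^2$ for $|x|\leq1$. By (\ref{incr}) and (\ref{irreg}), the
Kullback--Leibler divergence between the laws of the paths stopped at
$\min(\tau,T)$ is
\begin{align*}
\sum_{t=0}^TE^0\big(1_{\{\tau\geq t\}}\Lambda_t\big)
&=\sum_{t=0}^TE^0\big\{1_{\{\tau\geq t\}}(\Lambda_t+e^{-\Lambda_t}-1)\big\}\\
&\leq C\delta^2(1+T^2h^2)\leq Cc_0^2.
\end{align*}
By Pinsker's inequality, the total variation distance between $P^0$ and $P^1$ is
at most $Cc_0+P^0(\tau\leq T)$. The separation is at least
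$c(\lambda-1)\geq cc_0\rho_T$. Taking $c_0$ small completes the proof.\qed\\

In the remaining proofs, $Z_t\sim\cN(0,I_2)$ is obtained by applying the standard
normal quantile function to the coordinates of $U_t$, with the value $0$ at $0$.\\

\noindent{\bf Proof of Proposition \ref{intercept}.}\quad Apply Lemma \ref{hash}
with $k=1$ to $\tilde X_t=Z_{2,t-1}e_2+\Upsilon_t$. These vectors are independent
with laws $\cN(0,\Sigma_t+\diag(0,1))$.\qed\\

\noindent{\bf Proof of Proposition \ref{two}.}\quad Put
$x^\perp=(-x_2,x_1)'/\|x\|$ for $x\neq0$, and $0^\perp=0$. Let
$\tilde X_{-3}=(1,1)'$, $\tilde X_{-2}=0$ and $\Sigma_{-1}=s_{-1}I_2$. For
$t\geq-1$, define
\begin{equation}\label{loop}
\tilde X_t=Z_{t-1}+\zeta_{t-1}e_2+\Upsilon_t,\qquad
\zeta_{t-1}=Z_{t-2}'\tilde X_{t-1}^\perp.
\end{equation}
The mean has norm at most $\|Z_{t-1}\|+\|Z_{t-2}\|$, so Lemma \ref{hash} applies
with $k=2$. It remains to find the law of $\tilde X$.

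Let $\mathcal H_t$ be generated by the $\tilde X_j$ with $j\leq t$. Put
$v_t=s_t/(1+s_t)$ for $t\geq-1$, and $v_{-2}=0$. We show by induction that
$\zeta_t$ has law $\cN(0,v_t)$ given $\mathcal H_t$. This holds at $t=-2$.
Suppose that it holds at $t-1$. The vectors $Z_{t-1}$ and $\Upsilon_t$ are
independent of each other and of $(\mathcal H_{t-1},\zeta_{t-1})$. So, given
$\mathcal H_{t-1}$, the vectors $Z_{t-1}$ and $\zeta_{t-1}e_2+\Upsilon_t$ are
independent and centered Gaussian, with covariances $I_2$ and
$\Sigma_t+v_{t-1}e_2e_2'=s_tI_2$. It follows that
$$\tilde X_t\mid\mathcal H_{t-1}\sim\cN\big(0,(1+s_t)I_2\big),\qquad
Z_{t-1}\mid\mathcal H_t\sim\cN\Big(\frac{\tilde X_t}{1+s_t},\,v_tI_2\Big).$$
Almost surely $\tilde X_t^\perp$ is a unit vector orthogonal to $\tilde X_t$.
Hence $\zeta_t$ has law $\cN(0,v_t)$ given $\mathcal H_t$, which completes the
induction. The first conditional law in the display does not depend on the past,
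so $\tilde X$ is the stated white noise.\qed\\

\noindent{\bf Proof of Proposition \ref{conseq}.}\quad (i) By rescaling the first
component we may take $a_0=1$. With $s_t=1+t/T$, the process (\ref{loop}) is
white noise with covariances $(2+t/T)I_2$, which satisfies $H_0$. Now replace
$s_{t-1}$ by $s_t$ in the definition of $\Sigma_t$, for $t\geq0$. Each covariance
changes by $O(1/T)$, so the Kullback--Leibler divergence between the two
innovation sequences is $O(1/T)$. The law of (\ref{loop}) therefore moves by
$O(T^{-1/2})$ in total variation. By Lemma \ref{hash}, the new law is imitated by
models of $\cM_2$ with the variances in the statement.

For these variances and any real $a$, the function
$$\Delta(r)=\sigma_2^2(r)-a\sigma_1^2(r)=r+\frac1{2+r}-a(1+r)$$
satisfies $\Delta''\geq2/27$ on $[0,1]$. If $\Delta'(1/2)\geq0$, its values on
$[7/8,1]$ exceed its values on $[1/2,5/8]$ by at least
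$\frac2{27}\int_{1/8}^{3/8}u\,du=1/216$. If $\Delta'(1/2)<0$, the same holds for
$[0,1/8]$ and $[3/8,1/2]$. These models thus satisfy $H_1(1/216)$ for large $T$,
and the sum of the two maximal errors of any test is at least $1-O(T^{-1/2})$.

\medskip
(ii) By exchanging and rescaling the components we may assume $a_0<a_1=1$. (A
relation with positive slope becomes, after the exchange, a relation with the
inverse slope.) Choose $1<y_-<y_+$ with $y_-y_+=1/(1-a_0)$, and put
$$y_t=\frac{y_-^{\,j+1}+y_+^{\,j+1}}{y_-^{\,j}+y_+^{\,j}},\qquad
j=t-\lfloor T/2\rfloor,\qquad s_t=y_t-1.$$
The sequence $(y_t)$ is increasing, approaches $y_-$ and $y_+$ geometrically on
the two sides of $T/2$, and satisfies $y_t=y_-+y_+-y_-y_+/y_{t-1}$. In
Proposition \ref{two} we therefore have $\sigma_{1t}^2=y_t-1$ and
$$\sigma_{2t}^2=y_t-2+\frac1{y_{t-1}}=a_0y_t-2+(1-a_0)(y_-+y_+).$$
So $H_0$ holds at every date with slope $a_0$. The second variance is bounded
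below, since
$$\sigma_{2t}^2\geq y_t-2+\frac1{y_t}\geq\frac{(y_--1)^2}{y_-}.$$
By Proposition \ref{two}, these models imitate white noise with covariances
$y_tI_2$. This white noise has equal variances. Comparing the first and last
thirds of the sample shows that it belongs to $H_1(\rho)$ for large $T$, with
$\rho=(1-a_0)(y_+-y_-)/2$.\qed

\section*{References}
\begin{description}
\item[]{\sc Aronow, P.M., and Lopatto, P.} (2026) Nearly-minimax variance
estimation under rough random design. arXiv:2607.13170.
\item[]{\sc Davydov, Yu.A.} (1968) Convergence of distributions generated by
stationary stochastic processes. \textit{Theory of Probability and its
Applications} 13, 691-696.
\item[]{\sc Hirukawa, J., and Ra\"{\i}ssi, H.} (2020) Investigating linear
relationships between non constant variances of economic variables.
arXiv:2003.12814.
\item[]{\sc Honor\'e, B.E., and Powell, J.L.} (2005) Pairwise difference
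estimators for nonlinear models. In D.W.K. Andrews and J.H. Stock (Eds.),
\textit{Identification and Inference for Econometric Models}. Cambridge
University Press.
\item[]{\sc Kotekal, S., and Kundu, S.} (2023) Optimal heteroskedasticity testing
in nonparametric regression. arXiv:2310.12424.
\item[]{\sc Mohr, M., and Neumeyer, N.} (2021) Nonparametric volatility change
detection. \textit{Scandinavian Journal of Statistics} 48, 529-548.
\item[]{\sc Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A.}
(2009) Semiparametric minimax rates. \textit{Electronic Journal of Statistics} 3,
1305-1321.
\item[]{\sc Robinson, P.M.} (1988) Root-$N$-consistent semiparametric regression.
\textit{Econometrica} 56, 931-954.
\item[]{\sc Schick, A., and Wefelmeyer, W.} (2007) Uniformly root-$n$ consistent
density estimators for weakly dependent invertible linear processes.
\textit{Annals of Statistics} 35, 815-843.
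\item[]{\sc Selk, L., and Neumeyer, N.} (2013) Testing for a change of the
innovation distribution in nonparametric autoregression: the sequential empirical
process approach. \textit{Scandinavian Journal of Statistics} 40, 770-788.
\item[]{\sc Shah, R.D., and Peters, J.} (2020) The hardness of conditional
independence testing and the generalised covariance measure. \textit{Annals of
Statistics} 48, 1514-1538.
\item[]{\sc Shen, Y., Gao, C., Witten, D., and Han, F.} (2020) Optimal estimation
of variance in nonparametric regression with random design. \textit{Annals of
Statistics} 48, 3589-3618.
\item[]{\sc Shi, J., and Shah, R.D.} (2026) Conditional independence testing in
time series. arXiv:2609.20772.
\item[]{\sc Wang, L., Brown, L.D., Cai, T.T., and Levine, M.} (2008) Effect of
mean on variance function estimation in nonparametric regression. \textit{Annals
of Statistics} 36, 646-664.
\end{description}

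\end{document}
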